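# On volume-optimal sequential testing of convex hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure a sequential test of convex hypotheses by the volume of the parameters which it leaves unresolved after a given number of observations. How close can a computationally efficient test come to the best test of the same risk? For arbitrary convex hypotheses in $\mathbb R^n$ and Gaussian, Poisson or Discrete observations, we construct a polynomial time test which matches the unresolved volume of every other test, at every sample size, using $\sqrt n$ times more observations up to logarithmic factors. The exponent $1/2$ is exact. It cannot be lowered when the hypotheses are given by separation oracles, nor, unless $\mathrm{NP}\subset\mathrm{BPP}$, when they are explicit polytopes and the observations are Gaussian.

## 1 Introduction

Suppose that i.i.d. observations $\omega_1,\omega_2,\dots$ have density $p_\mu$, and that $\mu\in\mathbb R^n$ lies in one of the convex compact sets $X_1,\dots,X_J$. Each set has a color, and we must find the color of $\mu$, with error probability at most $\epsilon$ whatever $\mu$ is. Juditsky and Nemirovski [12] gave a sequential test for this problem, assembled from the pairwise tests of [8]. At each stage, linear inequalities called *cuts* remove from $X_j$ the parameters which are too close to sets of other colors. The remaining parameters are resolved at this stage. A cut is judged in [12] by the volume it removes, and the test is illustrated by its median sample size for uniformly distributed $\mu$.

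The volume criterion is used there to compare one cut with another. However, it makes sense for any test, which suggests the following question.

> *How close can a computationally efficient test come to the smallest unresolved volume achievable by any test of risk $\epsilon$?*

We show that the price of efficiency is a factor $\sqrt n$ in the number of observations. Take, for instance, two Gaussian hypotheses and $\ln(1/\epsilon)\le n$. If some test, however complicated, leaves volume $v$ unresolved after $k$ observations, then our test leaves at most $1.01v$ after
$$O(1)\,k\left[\sqrt{\frac{n}{\ln(1/\epsilon)}}+\frac{\ln\ln(3k)}{\ln(1/\epsilon)}\right]$$
observations (Theorem 1). One test does this for all competitors and all $k$, even when $v$ is exponentially small. The leading factor is optimal, up to an absolute constant, among procedures making subexponentially many calls to separation oracles (Theorem 2). For a box against a polytope, attaining a factor $n^{1/2-\gamma}$ is NP-hard for every $\gamma>0$ (Theorem 3).

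The test keeps the design of [12], but computes its cuts from a pilot sample. It works because of the following fact. After about $k\sqrt n$ pilot observations, if a convex piece of the posterior distribution has its *centroid* near a wrong hypothesis, then every $k$-observation test fails on almost *all* of that piece.

The closest earlier guarantees known to us are of three kinds. Generalized likelihood ratio tests are asymptotically optimal as $\epsilon\to0$ in fixed dimension, see, e.g., [15]. Their nonasymptotic forms [13], and the confidence ball test for general convex hypotheses [2], give a factor linear in $n$ in our problem (section 3.1). Next, minimax separation rates are known for particular convex sets, such as balls and orthants [2, 11]. Finally, maximizing average power under a uniform error constraint is a classical goal, approached through least favorable mixtures [7] or reverse information projections [9]; see also [22] for tests driven by a posterior. We know of no polynomial time guarantee for these methods relative to the best test in high dimension.

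Several tools are borrowed. Choosing a test on one part of the data goes back at least to Cox [5], and exchanging volumes for probabilities is Pratt's device [20]. That conditioning makes a mixture nearly a product is familiar from correlation rounding [21] and stochastic localization [6]. Other sources are named where they are used.

Section 2 collects known facts. In section 3 we build the test and state its guarantee, and section 4 contains the lower bounds. The longer proofs are in the appendices. Throughout, $C,c$ are positive absolute constants and $\|\cdot\|$ is the Euclidean norm.

## 2 Preliminaries

### 2.1 Observation schemes and detectors

We use the three basic observation schemes (o.s.) of [8, 12]. Let $\psi(\mu,\nu)=\ln\int\sqrt{p_\mu p_\nu}$.

- **Gaussian o.s.** Here $\omega\sim\mathcal N(\mu,I_n)$ and $\psi=-\frac18\|\mu-\nu\|^2$.
- **Poisson o.s.** The entries of $\omega$ are independent Poisson variables with means $\mu_i>0$, and $\psi=-\frac12H^2$, where $H^2(\mu,\nu)=\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2$.
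- **Discrete o.s.** Here $\omega=i$ with probability $\mu_i>0$, $1\le i\le n$, and $\psi=\ln(1-\frac12H^2)$.

In all cases $\psi$ is concave. We write $P_\mu^k$ for the law of $k$ observations.

**Detectors.** Let $X,Y$ be nonempty convex compact parameter sets with $\psi\le-r$ on $X\times Y$. Let $(\mu_*,\nu_*)$ maximize $\psi$ there, and put $\phi=\frac12\ln(p_{\mu_*}/p_{\nu_*})$. By [8, Theorem 2.1] and Markov's inequality,
$$P_\mu^t\Big\{\sum_{i\le t}\phi(\omega_i)\le0\Big\}\le e^{-tr}\quad(\mu\in X),\qquad P_\nu^t\Big\{\sum_{i\le t}\phi(\omega_i)>0\Big\}\le e^{-tr}\quad(\nu\in Y).\tag{1}$$

**Power functions.** Call $f$ a *$k$-power function* if $f(\mu)=\int\varphi\,dP_\mu^k$ for some measurable $\varphi$ with values in $[0,1]$. Let $\Phi$ be the standard normal distribution function. In the Gaussian o.s., the Neyman–Pearson lemma gives, for nonconstant $f$,
$$|\Phi^{-1}(f(\mu))-\Phi^{-1}(f(\nu))|\le\sqrt k\,\|\mu-\nu\|.\tag{2}$$
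In the other two schemes, Le Cam's bound on total variation gives
$$|f(\mu)-f(\nu)|^2\le1-e^{2k\psi(\mu,\nu)}\le k\min\{-2\psi(\mu,\nu),\,H^2(\mu,\nu)\}.\tag{3}$$

### 2.2 Log-concave distributions

Let $\rho$ be a probability distribution on a convex set, with density proportional to $e^{-V}$ for a convex $V$. Densities and volumes are always taken in the affine hull of the set.

**A.** If $V-V_0$ is convex and $\nabla^2V_0\succ0$, then $\mathrm{Cov}(\rho)\preceq\int(\nabla^2V_0)^{-1}d\rho$. This is the Brascamp–Lieb inequality [3] for linear functions.

**B.** If $V(x)+V(x')-2V(\frac{x+x'}2)\ge u$ for all $x\in A$, $x'\in A'$, then $\rho(A)\rho(A')\le e^{-u}$. As in [18], apply the Prékopa–Leindler inequality to $e^{u-V}1_A$, $e^{-V}1_{A'}$ and $e^{-V}$.

**C.** An affine function $W$ of $x\sim\rho$ is log-concave. Hence its standard deviation satisfies $\mathrm{sd}(W)\le C_0\mathbf E(W-\mathbf EW)_+$ with an absolute $C_0$, and $\mathrm{sd}(W)\le\mathbf EW$ when $W\ge0$.

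**D.** Let a log-concave function on $\mathbb R^m$ be given by an oracle, together with a maximizer. Suppose it vanishes outside a ball of radius $R$ and is within a factor $e$ of its maximum on a ball of radius $1/R$. Then it can be sampled within total variation $\varsigma$, and integrated within a factor $1\pm\varsigma$ with probability $1-\varsigma$, in time polynomial in $m,1/\varsigma,\ln R$ [17].

## 3 Sequential testing with data-driven cuts

### 3.1 Problem setting

Sets $X_j$ of different colors are assumed disjoint. Let $\overline{\mathcal J}_j$ be the set of indices whose color differs from that of $j$. Let $\pi_j$ be the uniform distribution on $X_j$, and put
$$\psi_j(\mu)=\max_{\nu\in X_j}\psi(\mu,\nu).$$
This is a continuous concave function. Fix $\epsilon\in(0,\frac14]$ and set
$$L=\ln(1/\epsilon),\qquad z_a=\Phi^{-1}(1-a),\qquad z=z_\epsilon.$$
Then $cL\le z^2\le2L$.

A *test* is any sequential rule, possibly randomized, which announces a color when it stops. It is *$\epsilon$-reliable* if, for every $\mu\in\bigcup_jX_j$, it announces a wrong color with probability at most $\epsilon$.

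Let $N_T(\mu)\le\infty$ be the least $k$ such that the test $T$ announces the color of $\mu$ within $k$ observations with probability at least $1-\epsilon$. The *unresolved volume* is
$$v_j(T,k)=\pi_j\{\mu:N_T(\mu)>k\}.$$

**Computations.** The $X_j$ are given by their affine hulls and separation oracles. We are given $R\ge2$ such that each $X_j$ lies in the ball $\|\mu\|\le R$ and contains a known ball of radius $1/R$ in its affine hull. In the Poisson and Discrete o.s. we also assume $\mu_i\ge1/R$ on $X_j$. We count oracle calls and real arithmetic operations. As in [12], we disregard the error in solving deterministic convex programs, whose cost is polynomial in the number of accuracy digits.

**Two benchmarks.** Consider the Gaussian o.s. If $N_T(\mu)\le k$ for a reliable $T$, then by (2) the sets of other colors are at distance at least $2z/\sqrt k$ from $\mu$. Time-uniform confidence balls have radius of order $\sqrt{(n+L+\ln\ln(3t))/t}$. Waiting until such a ball meets only one color therefore matches $T$ within a factor of order $1+n/L$, apart from the iterated logarithm.

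Cuts fixed in advance give no such factor, however well they are chosen. Take $X_1=[0,1]\times[-1,1]$ and $X_2=\{(-\delta,0)\}$, with $\epsilon$ fixed and $\delta\ll k^{-1/2}$. A cut meant for $k$ observations must remove a point $(h,0)$ with $h\asymp k^{-1/2}$. It then removes at least half of the rectangle $[0,2h]\times[-1,1]$, an area of order $k^{-1/2}$. A confidence ball leaves an area of order $k^{-1}$.

### 3.2 Selecting the cuts

Let $Z\subset X$ be convex bodies in $\mathbb R^m$, and let $\rho\propto e^{-V}$ be a distribution on $X$, with $V$ convex and continuous. A *cut* is an affine function $\ell$ which is nonnegative on $Z$. We want $\rho\{\ell\ge0\}$ to be small, and solve the convex problem
$$\beta=\min\Big\{F(\ell):=\int(1+\ell)_+\,d\rho\ :\ \ell\text{ is a cut}\Big\}.\tag{4}$$
This is the conditional value at risk bound on a probability [19], and its dual is the zonoid depth of [14]. We need the following form of this duality.

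**Proposition 1.** *There is a convex set $D$ with $Z\subset D\subset X$ and $\rho(D)=\beta$, whose $\rho$-centroid lies in $Z$, such that every cut $\ell$ satisfies*
$$\rho(\{\ell\ge0\}\setminus D)\le F(\ell)-\beta.$$

*Proof.* Cuts form a closed convex cone, on which $F(\ell)\ge\int_Z|\ell|\,d\rho$. So (4) has a solution $\ell_*$. Put $D=\{x\in X:\ell_*(x)>-1\}$, which contains $Z$.

Since $\rho\{\ell_*=-1\}=0$, the derivative of $F$ at $\ell_*$ in a direction $\ell$ is $\int_D\ell\,d\rho$. By optimality, it is nonnegative for all cuts $\ell$ and vanishes for $\ell=\ell_*$. The first fact says that the centroid of $D$ cannot be strictly separated from $Z$. The second gives $\beta=\rho(D)$. Finally, for any cut,
$$F(\ell)\ge\int_D(1+\ell)\,d\rho+\rho(\{\ell\ge0\}\setminus D)\ge\beta+\rho(\{\ell\ge0\}\setminus D).\qquad\square$$

Since $\beta$ may be exponentially small, we must solve (4) with relative accuracy.

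**Proposition 2.** *Let $X,Z$ be given by separation oracles and $V$ by an evaluation oracle. Suppose that $X$ lies in a ball of radius $R\ge2$, that $Z$ contains a known ball of radius $1/R$, and that $\max_XV-\min_XV\le R$. Given $\eta,\alpha\in(0,1)$, one can find, in time polynomial in $m,1/\eta,\ln(R/\alpha)$, a cut which with probability at least $1-\eta$ satisfies*
$$F(\ell)\le(1+\eta)\beta+\alpha.\tag{5}$$

The proof is in Appendix A.

**Remark 1.** For uniform $\rho$, minimizing $\rho\{\ell\ge0\}^{1/m}$ is problem $(*)$ of [12]. It is solved there within a factor $2^{1/m}(\vartheta+2\sqrt\vartheta)$, where $\vartheta$ is the parameter of a self-concordant barrier for $X$. Every cut is nonnegative at the centroid of $D$, so Grünbaum's inequality gives $\rho\{\ell\ge0\}\ge(1+1/m)^{-m}\beta$ (cf. [10]). Thus Proposition 2, with $\alpha\le\eta\rho(Z)$, achieves the factor $(1+2\eta)^{1/m}(1+1/m)$.

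### 3.3 Sequential test: construction

**The setup.** Choose a tolerance $\tau\in(0,1]$ and put
$$\eta=\frac{\tau}{20J},\qquad u=\ln\frac5\eta,\qquad \lambda=8\ln\frac{32n}\tau.$$
Stage $s=1,2,\dots$ competes with tests using $k_s=2^{s-1}$ observations. It involves a separation level $r_s$, a pilot size $K_s$, and a number $B$ of pilots. In the Gaussian o.s.,
$$r_s=\frac{z^2}{64k_s},\quad K_s=\Big\lceil k_s\max\Big\{2,\frac{100\sqrt n}z,\frac{4u}{z^2}\Big\}\Big\rceil,\quad B=\Big\lceil\frac{\ln(4/\epsilon)}{\Phi(-2z_{\tau/16}-z_{\epsilon/4})}\Big\rceil.$$
In the Poisson and Discrete o.s.,
$$r_s=\frac1{1600k_s},\quad K_s=\big\lceil500k_s(8u+\sqrt{8n\lambda u})\big\rceil,\quad B=\Big\lceil\frac8\tau\ln\frac2\epsilon\Big\rceil.$$
In all cases let
$$t_s=\lceil r_s^{-1}\ln(8JBs^2/\epsilon)\rceil,\qquad\theta_s=\min\{1,r_s/(nR^2)\}.$$

**Pilots.** Stage $s$ first forms $B$ identically distributed vectors $y^1,\dots,y^B$ from fresh observations. Each pilot $y$ defines a *weight* $w_y(\mu)$. Write $K=K_s$.

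In the Gaussian o.s., let $\bar\omega$ be the mean of $2K$ observations. Put $y^\iota=\bar\omega+\xi^\iota/\sqrt{2K}$, with independent simulated $\xi^\iota\sim\mathcal N(0,I_n)$. The weight $w_y(\mu)$ is the density of $\mathcal N(\mu,I_n/K)$ at $y$.

In the other two schemes the pilots are independent, and each starts from a vector of independent $\mathrm{Poisson}(K\mu_i)$ counts. In the Poisson o.s. this is the sum of $K$ observations. In the Discrete o.s. it is the histogram of a $\mathrm{Poisson}(K)$ number of observations. We add a simulated $\mathrm{Poisson}(\lambda)$ variable to each count to get $y$. With $x_i=K\mu_i+\lambda$, the weight is
$$w_y(\mu)=\prod_{i=1}^n\frac{x_i^{y_i}e^{-x_i}}{y_i!}\exp\Big\{-\frac{(x_i-2y_i)_+^2}{8y_i}\Big\}.\tag{6}$$
If some $y_i=0$, or if the pilot would need more than $2K$ observations, we declare it *void* and use the weight $1$. In the latter case the observations are not drawn.

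**Good cells.** For each pilot $y=y^\iota$, each $j$ and each $j'\in\overline{\mathcal J}_j$, we choose an affine function $\ell_{jj'}$. If $\max_{X_j}\psi_{j'}<-r_s$, we take $\ell_{jj'}\equiv-1$ and call the pair $(j,j')$ *trivial*. Otherwise we apply Proposition 2 with
$$X=X_j,\quad Z=Z_{jj'}:=\{\mu\in X_j:\psi_{j'}(\mu)\ge-2r_s\},\quad d\rho\propto w_y\,d\pi_j,\quad\alpha=\eta\theta_s^n.$$
Note that $\psi_{j'}\ge-nR^2$ on $X_j$. So for a nontrivial pair and a maximizer $\mu_0$ of $\psi_{j'}$ on $X_j$, concavity gives
$$Z_{jj'}\supset(1-\theta_s)\mu_0+\theta_sX_j.\tag{7}$$
The *good cell* $G_j^\iota$ is the closure of
$$\{\mu\in X_j:\ell_{jj'}(\mu)<0\ \ \forall j'\in\overline{\mathcal J}_j\}.$$
It is convex, and $\psi\le-r_s$ on $G_j^\iota\times X_{j'}$ for all $j'\in\overline{\mathcal J}_j$.

**Sequential test $\mathcal T$.** The stage ends by taking $t_s$ new observations. A nonempty cell $G_j^\iota$ *passes* if, for every $j'\in\overline{\mathcal J}_j$, the detector of the pair $(G_j^\iota,X_{j'})$ has a positive sum over these observations. If some cell passes, $\mathcal T$ stops and announces the color of the first such cell. Otherwise it goes to stage $s+1$.

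### 3.4 Sequential test: analysis

The next statement links cuts to arbitrary tests.

**Proposition 3.** *Let $f$ be a $k_s$-power function, and let $f(\nu)\le\epsilon$.*

*(i) If $\psi(\mu,\nu)\ge-2r_s$, then $f(\mu)<\frac12$.*

*(ii) Let $y$ be a nonvoid pilot of stage $s$. Let $\rho$ be the distribution with density proportional to $w_y$ on a convex set $D\subset X_j$, and let $\bar\mu$ be its mean. If $\psi(\bar\mu,\nu)\ge-2r_s$, then $\rho\{f\ge1-\epsilon\}\le\eta$.*

The proof is in Appendix B. By Proposition 1, our cut removes little outside a convex set whose centroid is near a wrong hypothesis. By Proposition 3, no reliable test resolves more than a fraction $\eta$ of that set. Averaging over the pilot gives the main result.

**Theorem 1.** *The test $\mathcal T$ is $\epsilon$-reliable and stops almost surely. Its computational effort is polynomial in $n,J,1/\epsilon,1/\tau,\ln R$, and in the number and logarithmic size of the observations taken. For every $\epsilon$-reliable test $T$, every integer $k\ge1$ and every $j$,*
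$$v_j(\mathcal T,\varkappa k)\le(1+\tau)\,v_j(T,k),\tag{8}$$
*where, with $\Lambda=\ln\dfrac{J\ln(3k)}{\epsilon\tau}$,*
$$\varkappa=\begin{cases}C\big(\sqrt{n/L}+\Lambda/L\big),&\text{Gaussian o.s.},\\[2pt] C\tau^{-1}\Lambda^2\sqrt{n\ln(2n)},&\text{Poisson and Discrete o.s.}\end{cases}$$

The proof is in Appendix C. The factor $\varkappa$ depends neither on the shapes and sizes of the $X_j$ nor on the gaps between them. We have not optimized the constants or the degree of the polynomial, and both are large.

## 4 Lower bounds

The bounds below concern two sets of different colors in the Gaussian o.s. They persist when $1+\tau$ in (8) is replaced by a factor exponential, or nearly exponential, in $n$.

### 4.1 Hypotheses given by oracles

A *black-box procedure* is a test which learns about the $X_j$ only through the data and oracles of section 3.1, and which is $\epsilon$-reliable on every instance. Its arithmetic work is unrestricted. The test $\mathcal T$ is an example.

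**Theorem 2.** *Let $n\ge C$, $L\le n$ and $k\ge1$, and put $K=\lfloor ck\sqrt{n/L}\rfloor$. There is an instance $X_1,X_2\subset\mathbb R^n$ with the following properties.*

*(i) Some $\epsilon$-reliable test $T$ has $v_1(T,k)\le2^{1-n}$.*

*(ii) Every black-box procedure $T'$ which makes at most $e^{cn}$ oracle calls before requesting observation $K+1$ has $v_1(T',K)\ge\frac12$.*

The proof is in Appendix D. Thus the term $\sqrt{n/L}$ in Theorem 1 has the right order in both $n$ and $\epsilon$.

**Remark 2.** It is essential that (8) compares volumes rather than sets. In the instance of Theorem 2, $X_1$ is a ball of some radius $R_0$. Apart from a fraction $2^{1-n}$, each of its points is resolved by a suitable linear test with $O(1+L/R_0^2)$ observations. A procedure as in (ii) needs $cn/R_0^2$ observations for half of the points. A pointwise comparison of $N_{T'}$ with all $N_T$ would therefore cost a factor of order $n/L$, which confidence balls already achieve.

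### 4.2 Explicit polytopes

The obstruction remains when the hypotheses are written down in full. Here we use the Turing model, in which a procedure reads the binary digits of its observations.

**Theorem 3.** *Fix $\epsilon\in(0,\frac14]$ and $\gamma\in(0,\frac12)$. Consider inputs consisting of a box $X_1\subset\mathbb R^n$ and a polytope $X_2$ disjoint from it, both given by rational linear constraints. Suppose that a randomized procedure $T'$*

- *is $\epsilon$-reliable on every input,*
- *runs in time polynomial in the input length and the number of observations taken, and*
- *has $v_1(T',n^{1/2-\gamma})\le\frac12$ whenever some $\epsilon$-reliable test $T$ has $v_1(T,1)\le\exp\{-n^{1-\gamma}\}$.*

*Then $\mathrm{NP}\subset\mathrm{BPP}$.*

The proof is in Appendix E.

**Remark 3.** For sufficiently large $k$, Theorem 2 also holds in the Poisson and Discrete o.s. of dimension $n+1$; see step $3^0$ of Appendix D. We do not know whether the logarithmic factors in Theorem 1 are needed in these two schemes.

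## A Proof of Proposition 2

**$1^0$. Bounding the search region.** Put $\ell_a(x)=\max_{x'\in Z}a^T(x-x')$ and $\widetilde F(a)=F(\ell_a)$. Each $\ell_a$ is a cut, $\min_a\widetilde F(a)=\beta$, and $\widetilde F$ is $2R$-Lipschitz.

Shrink $X$ by the factor $1/R$ towards a minimizer of $V$. On the resulting set $V\le\min V+1$, so the density of $\rho$ is at most $eR^m/\mathrm{mes}(X)$. Hence we can choose $A\ge1$, with $\ln A$ polynomial in $m$ and $\ln(R/\alpha)$, such that every slab of width $1/A$ has $\rho$-measure at most $\alpha/8$.

If an optimal $a_*$ has norm greater than $A$, let $a=Aa_*/\|a_*\|$. Then
$$(1+\ell_a)_+\le(1+\ell_{a_*})_++1_{\{-1<\ell_a<0\}},$$
so $\widetilde F(a)\le\beta+\alpha/8$. In either case, the ball $\|a\|\le2A$ contains a ball $E$ of radius $\alpha/(16R)$ on which $\widetilde F\le\beta+\alpha/4$.

**$2^0$. A cutting plane.** Let $\varsigma=c\eta$. Given $a$, let $D_a=\{x\in X:\ell_a(x)\ge-1\}$, and let $\mathbf E$ and $\mathrm{sd}$ refer to $\rho$ conditioned on $D_a$. Averaging polynomially many samples gives, with any prescribed inverse polynomial failure probability, a point $\hat x$ such that
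$$|W(\hat x)-\mathbf EW|\le\varsigma\,\mathrm{sd}(W)\quad\text{for all affine }W.$$
Indeed, the mean of $N$ independent samples has expected squared error $m/N$ in the inverse covariance norm.

By **C**, $\mathrm{sd}(W)\le C_0[\mathbf EW_++(-\mathbf EW)_+]$. For $C_0\varsigma\le1$, this yields $W(\hat x)\le(1+C_0\varsigma)\mathbf EW_+$. Also by **C**, $W(\hat x)\ge(1-\varsigma)\mathbf EW$ when $W\ge0$ on $D_a$.

Let $x_a$ minimize $a^Tx$ over $Z$. Suppose that $(a'-a)^T(\hat x-x_a)\ge0$. Then $\ell_{a'}(\hat x)\ge\ell_a(\hat x)$, and therefore
$$(1-\varsigma)\widetilde F(a)\le\rho(D_a)(1+\ell_a(\hat x))\le\rho(D_a)(1+\ell_{a'}(\hat x))\le(1+C_0\varsigma)\widetilde F(a').\tag{9}$$

**$3^0$. The algorithm.** Run the Ellipsoid method on $\|a\|\le2A$. At each center $a$ in this ball, discard the points $a'$ just described, stopping if $\hat x=x_a$. After polynomially many steps, some point of $E$ has been discarded. By (9), some visited center satisfies
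$$\widetilde F(a)\le\frac{1+C_0\varsigma}{1-\varsigma}(\beta+\alpha/4).$$
Estimate $\widetilde F$ within a factor $1\pm\varsigma$ at all these centers, and return the best one. For small enough $c$ this gives (5).

It remains to check that **D** applies to $e^{-V}1_{D_a}$ and $(1+\ell_a)_+e^{-V}1_X$. On $Z$, the logarithm of either function is within $R'=R+\ln(1+4AR)$ of its maximum. Shrinking $Z$ by the factor $1/R'$ towards a maximizer gives the required ball, of radius $1/(RR')$. $\square$

## B Proof of Proposition 3

Write $k=k_s$, $K=K_s$ and $Q=\int P_\mu^k\,\rho(d\mu)$. We may assume that $f$ is nonconstant.

**$1^0$. Gaussian o.s.** The condition $\psi(\mu,\nu)\ge-2r_s$ means $\|\mu-\nu\|\le z/(2\sqrt k)$. By (2),
$$f(\mu)\le p:=\Phi(-z/2)\le\min\{0.37,\,e^{-z^2/8}\},$$
which proves (i).

By **A**, every exponential tilt of $\rho$ has covariance at most $I_n/K$. Hence $\xi=\mu-\bar\mu$ satisfies $\mathbf Ee^{a^T\xi}\le e^{\|a\|^2/(2K)}$ for all $a$. Let $\xi'$ be an independent copy of $\xi$, and let $g$ be an independent standard Gaussian vector. The usual second moment computation [11] gives
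$$1+\chi^2(Q\|P_{\bar\mu}^k)=\mathbf Ee^{k\xi^T\xi'}\le\mathbf Ee^{k^2\|\xi\|^2/(2K)}=\mathbf Ee^{kg^T\xi/\sqrt K}\le\mathbf Ee^{k^2\|g\|^2/(2K^2)}=\Big(1-\frac{k^2}{K^2}\Big)^{-n/2}.$$
Since $K\ge2k$ and $nk^2/K^2\le10^{-4}z^2$, convexity of the exponential gives
$$\chi^2\le e^{10^{-4}z^2}-1\le8\cdot10^{-4}(e^{z^2/8}-1).$$
By (i) and the Cauchy–Schwarz inequality, $\int f\,d\rho\le p+\sqrt{p\chi^2}\le0.4$. So $\rho\{f\le\frac12\}\ge\frac15$.

By (2), the sets $\{f\le\frac12\}$ and $\{f\ge1-\epsilon\}$ are at distance at least $z/\sqrt k$. Thus **B** gives
$$\rho\{f\ge1-\epsilon\}\le5e^{-Kz^2/(4k)}\le5e^{-u}=\eta.$$

**$2^0$. Poisson and Discrete o.s.: a covariance bound.** If $\psi(\mu,\nu)\ge-2r_s$, then (3) gives $f(\mu)\le\frac14+\sqrt{4kr_s}=0.3$. This proves (i).

Minus the logarithm of the $i$th factor in (6) is continuously differentiable in $x_i$, with second derivative
$$\frac{y_i}{x_i^2}+\frac{1_{\{x_i>2y_i\}}}{4y_i}\ge\frac1{2x_i}.$$
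Put $b=\lambda/K$ and $V_0(\mu)=\frac K2\sum_i(\mu_i+b)\ln(\mu_i+b)$. It follows that $-\ln w_y-V_0$ is convex.

Consider any distribution on $D$ whose density is $w_y$ times a positive log-concave function. Let $h$ be its mean and $\Sigma$ its covariance matrix. We claim that
$$\sum_{i,l}\frac{\Sigma_{il}^2}{h_ih_l}\le\frac{4n\lambda}{K^2}.\tag{10}$$
Put $S_{il}=\Sigma_{il}/\sqrt{(h_i+b)(h_l+b)}$ and $a_i=1+b/h_i$. By **A**, $0\preceq S\preceq\frac2KI_n$. The left hand side of (10) is
$$\sum_{i,l}a_ia_lS_{il}^2\le\sum_ia_i^2(S^2)_{ii}\le\frac2K\sum_ia_i^2S_{ii}.$$
If $h_i\ge b$, then $a_i^2S_{ii}\le8/K\le2b$. If $h_i<b$, then $\Sigma_{ii}\le h_i^2$ by **C**, so $a_i^2S_{ii}\le h_i+b\le2b$. This proves (10).

**$3^0$. The mixture is close to a product.** Let $\mu\mapsto p(\mu)$ be an affine map from $D$ to positive probability vectors on a finite alphabet. Draw $\mu\sim\rho$, and then $M$ independent symbols from $p(\mu)$. Let $Q_M$ be the joint law of the symbols, and let $\bar p^{\,t}$ be the posterior mean of $p(\mu)$ after $t$ of them. The chain rule and the martingale property of $\bar p^{\,t}$ give
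$$\mathrm{KL}(Q_M\|(\bar p^{\,0})^{\otimes M})=\sum_{t<M}\mathbf E\,\mathrm{KL}(\bar p^{\,t}\|\bar p^{\,0})=\sum_{t<M}\sum_{t'<t}\mathbf E\,\mathrm{KL}(\bar p^{\,t'+1}\|\bar p^{\,t'}).$$
The next symbol is $i$ with probability $\bar p^{\,t}_i$, and it then changes $\bar p^{\,t}_l$ by $\mathrm{Cov}_t(p_i,p_l)/\bar p^{\,t}_i$. Since $\mathrm{KL}\le\chi^2$,
$$\mathbf E\,\mathrm{KL}(\bar p^{\,t+1}\|\bar p^{\,t})\le\mathbf E\sum_{i,l}\frac{\mathrm{Cov}_t(p_i,p_l)^2}{\bar p^{\,t}_i\,\bar p^{\,t}_l}.\tag{11}$$
Each symbol multiplies the density of $\mu$ by a positive affine function. So (10) holds for all the posteriors.

In the Discrete o.s., take $p(\mu)=\mu$ and $M=k$. We get
$$\mathrm{KL}(Q\|P_{\bar\mu}^k)\le2n\lambda k^2/K^2.\tag{12}$$

In the Poisson o.s., take $M$ large, $p_i=k\mu_i/M$ for $1\le i\le n$, and $p_0=1-\sum_{i\ge1}p_i$. The terms of (11) with $i,l\ge1$ sum to at most $(k/M)^2\,4n\lambda/K^2$. The other terms are uniformly $O(M^{-3})$, because $X_j$ is a compact subset of the open orthant. As $M\to\infty$, the counts of the symbols $1,\dots,n$ converge in law to the sum of $k$ Poisson observations, which is a sufficient statistic. Lower semicontinuity of $\mathrm{KL}$ gives (12) again.

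By (i), (12) and Pinsker's inequality, $\int f\,d\rho\le0.3+k\sqrt{n\lambda}/K\le0.35$. Hence $\rho\{f\le0.7\}\ge\frac12$.

**$4^0$. Concentration.** For $\mu,\mu'\in D$, put
$$\delta_i=|\mu_i-\mu_i'|,\qquad m_i=\max\{\mu_i,\mu_i'\},\qquad\Delta=\sum_i\frac{\delta_i^2}{m_i+b}.$$
The Hessian of $V_0$ shows that the midpoint gap in **B** is at least $K\Delta/8$. Since $\delta_i\le m_i$,
$$(\sqrt{\mu_i}-\sqrt{\mu_i'})^2\le\frac{\delta_i^2}{m_i}\le\frac{\delta_i^2+b\delta_i}{m_i+b}\le\frac{\delta_i^2}{m_i+b}+\frac{\sqrt b\,\delta_i}{\sqrt{m_i+b}}.$$
Summing over $i$ gives $H^2(\mu,\mu')\le\Delta+\sqrt{nb\Delta}$.

If $K\Delta/8\le u$, then $H^2\le(8u+\sqrt{8n\lambda u})/K\le1/(500k)$, and (3) gives $|f(\mu)-f(\mu')|<0.05$. So the midpoint gap exceeds $u$ whenever $f(\mu)\le0.7$ and $f(\mu')\ge0.75$. By **B**,
$$\rho\{f\ge1-\epsilon\}\le2e^{-u}\le\eta.\qquad\square$$

## C Proof of Theorem 1

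**$1^0$. Reliability and complexity.** Condition on the cells of stage $s$. By (1), a cell of a wrong color passes with probability at most $\epsilon/(8JBs^2)$. Summing over cells and stages, $\mathcal T$ errs with probability at most $\epsilon/4$.

Also by (1), a given cell containing $\mu$ fails to pass with probability at most $\epsilon/8$. For large $s$ all pairs are trivial and $G_j^\iota=X_j$, so $\mathcal T$ stops almost surely.

We have $B\le(\epsilon\tau)^{-C}$, and each stage computes at most $BJ^2$ cuts and detectors. The oscillation of $\ln w_y$ on $X_j$ is polynomial in $n,K_s,R,\|y\|$, and (7) supplies a ball in $Z_{jj'}$. The complexity bound now follows from Proposition 2.

**$2^0$. One pilot, conditionally.** Fix $T,k,j$, and choose $s$ with $k\le k_s<2k$. Let $f(\mu)$ be the probability that $T$ announces the color of $j$ within $k_s$ observations. This is a $k_s$-power function, and $f\le\epsilon$ on all sets of other colors. Put
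$$U=\{\mu\in X_j:f(\mu)<1-\epsilon\},\qquad v=\pi_j(U)\le v_j(T,k).$$

Fix a nonvoid pilot $y$ of stage $s$. Let $W(y)=\int w_y\,d\pi_j$ and $d\rho_y=w_y\,d\pi_j/W(y)$, and let $G_j$ be the good cell. Let $\mathcal S$ be the event that (5) holds for all nontrivial pairs $(j,j')$. Given $y$, it has probability at least $1-J\eta\ge1-\tau/16$.

Take a nontrivial pair, with $D$ and $\beta$ as in Proposition 1. The centroid of $D$ lies in $Z_{jj'}$, so Proposition 3(ii) gives $\rho_y(D\setminus U)\le\eta\beta$. In particular, $\beta\le2\rho_y(U)$. Proposition 3(i) gives $Z_{jj'}\subset U$, so $\alpha\le\eta v$ by (7). On $\mathcal S$, Proposition 1 therefore yields
$$\rho_y(\{\ell_{jj'}\ge0\}\setminus U)\le2\eta\beta+\alpha\le4\eta\rho_y(U)+\eta v.$$
Trivial pairs remove nothing. Summing over $j'$, we get on $\mathcal S$
$$\rho_y(X_j\setminus G_j)\le(1+\tau/5)\rho_y(U)+\tau v/20.\tag{13}$$

**$3^0$. From the posterior to volume.** Let $dy$ denote Lebesgue or counting measure on the nonvoid pilots. The weight never exceeds the likelihood, so $\int w_y(\mu)\,dy\le1$. Define
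$$g(\mu)=\int w_y(\mu)\,\mathrm{Prob}\{\mathcal S,\ \mu\notin G_j\mid y\}\,dy.$$
By Fubini's theorem and (13),
$$\int g\,d\pi_j\le\int W(y)\big[(1+\tau/5)\rho_y(U)+\tau v/20\big]dy\le(1+\tau/4)v.$$
So the set $E=\{\mu\in X_j:g(\mu)>1-\tau/4\}$ satisfies
$$\pi_j(E)\le\frac{1+\tau/4}{1-\tau/4}\,v\le(1+\tau)v.\tag{14}$$

From now on, let the true parameter be $\mu\in X_j\setminus E$. In the Gaussian o.s. the weight equals the likelihood. In the other schemes it does so whenever $y_i\ge x_i/2$ for all $i$. By Chernoff's bound, this fails with probability at most $ne^{-\lambda/8}=\tau/32$. A pilot needs more than $2K_s$ observations with probability at most $e^{-K_s/3}\le\tau/32$. Thus in all cases
$$\mathrm{Prob}\{\mu\in G_j^\iota\}\ge1-g(\mu)-\tau/16-\tau/16\ge\tau/8.\tag{15}$$

**$4^0$. Using all the pilots.** We claim that, with probability at least $1-\epsilon/2$, some cell $G_j^\iota$ contains $\mu$. For independent pilots this follows from $(1-\tau/8)^B\le\epsilon/2$.

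In the Gaussian o.s., let $h(x)=\mathrm{Prob}\{\mu\in G_j^\iota\mid\bar\omega=x\}$. By (15), $h(\bar\omega)\ge\tau/16$ with probability at least $\tau/16$. As a function of $x$, $h$ is a $2K_s$-power function. Unless $h\equiv1$, (2) shows that $\Phi^{-1}(h(\bar\omega))$ is a 1-Lipschitz function of the standard Gaussian vector $\sqrt{2K_s}(\bar\omega-\mu)$. The Gaussian isoperimetric inequality gives
$$\mathrm{Prob}\{h(\bar\omega)\ge\Phi(-2z_{\tau/16}-z_{\epsilon/4})\}\ge1-\epsilon/4.$$
Given such an $\bar\omega$, the $B$ cells are independent, and all of them miss $\mu$ with probability at most $\epsilon/4$. This proves the claim.

**$5^0$. Conclusion.** By $1^0$ and $4^0$, for $\mu\in X_j\setminus E$ the test announces the correct color by the end of stage $s$ with probability at least $1-\epsilon/2-\epsilon/8-\epsilon/4$.

By then it has used at most $\sum_{s'\le s}(2K_{s'}+t_{s'})$ observations in the Gaussian o.s., and at most $\sum_{s'\le s}(2BK_{s'}+t_{s'})$ in the other two. Since $s\le2\ln(3k)$, each of $L$, $u$ and $\ln(8JBs^2/\epsilon)$ is at most $C\Lambda$. Also $\lambda\le C\Lambda\ln(2n)$. Hence the relevant sum is at most $\varkappa k$, and (14) gives (8). $\square$

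## D Proof of Theorem 2

Let $m=n-1$, $A=C_1\sqrt{nL}$, $R_0^2=A/k$ and $\delta=R_0/(10\sqrt m)$, where $C_1$ is a large absolute constant. With $x\in\mathbb R^m$, put
$$X_1=\{(x,\delta):\|x\|\le R_0\},\qquad X_2=\{(x,0):\|x\|\le R_0/4\}.$$
We choose $c$ so small that $KR_0^2\le m/100$ and $cn\le m/100$.

**$1^0$. The fast test.** Let $S$ be $k$ times the squared norm of the first $m$ coordinates of the mean of $k$ observations. It is a $\chi^2_m$ variable with noncentrality $a=k\|x\|^2\le A$. By [1, Lemma 8.1], it deviates from $m+a$ by more than $2\sqrt{(m+2a)t}+2t$ in a given direction with probability at most $e^{-t}$.

For $t=\ln(4/\epsilon)$, this deviation is at most $C\sqrt{C_1nL}$, because $L\le n$. For large $C_1$ it is less than $A/16$.

Let $T$ announce color 1 if $S>m+A/8$, and otherwise run any $\epsilon/2$-reliable test on new observations. Then $T$ is $\epsilon$-reliable, and $N_T\le k$ on the part of $X_1$ where $\|x\|\ge R_0/2$. This proves (i).

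**$2^0$. A hidden vertex.** We use a device from oracle lower bounds for the diameter [4]. At a query $(x',0)\notin X_2$, let the oracle return the inequality $e^T(\cdot)\le R_0/4$, where $e=x'/\|x'\|$. For $\|x\|\le R_0$, put
$$X_2^x=\mathrm{conv}(X_2\cup\{(x,0)\}).$$
All these sets have the same affine hull and admit the same inner and outer balls. Every answer for $X_2$ is also valid for $X_2^x$, unless it returns an $e$ with $e^Tx>R_0/4$. Equip $X_2^x$ with an oracle which repeats these answers whenever they are valid.

Draw $(x,\delta)\sim\pi_1$, and run $T'$ on the instance $(X_1,X_2)$ with this parameter. Let $\mathcal E$ be the event that an $e$ with $e^Tx>R_0/4$ is returned before observation $K+1$ is requested. Outside $\mathcal E$, the run coincides up to that time with the run on $(X_1,X_2^x)$. On the latter instance $(x,0)$ has color 2, and $P^K_{(x,\delta)}$ is within total variation $\delta\sqrt K\le0.01$ of $P^K_{(x,0)}$. So $T'$ announces color 1 within $K$ observations with probability at most
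$$\epsilon+0.01+\mathrm{Prob}(\mathcal E).$$

Suppose the observations were drawn with parameter $(0,\delta)$ instead. The queries would then be independent of $x$. The cap bound $\mathrm{Prob}\{e^Tx>R_0/4\}\le e^{-m/32}$ would give $\mathcal E$ probability at most $e^{m/100-m/32}$.

The likelihood ratio of the true experiment to this one has second moment $\mathbf Ee^{K\|x\|^2}\le e^{m/100}$. By the Cauchy–Schwarz inequality, $\mathrm{Prob}(\mathcal E)^2\le e^{m/50-m/32}$. So $\mathrm{Prob}(\mathcal E)\le0.01$ for large $n$. Consequently $(1-\epsilon)(1-v_1(T',K))\le0.27$, which proves (ii).

**$3^0$. The other two schemes.** Let $O$ be a linear isometry of $\mathbb R^n$ onto the zero-sum hyperplane of $\mathbb R^{n+1}$. Map the instance with $k=1$, and the sets $X_2^x$, by
$$\xi\mapsto\frac{\mathbf 1}{n+1}+\frac{O\xi}{\sqrt{(n+1)M}}.$$
As $M\to\infty$, two limits hold uniformly for bounded $\xi,\xi',t$.

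- If $N$ is the count vector of $M$ observations, then $\sqrt{(n+1)/M}\,O^TN$ converges in law to $\mathcal N(\xi,I_n)$.
- For $\lfloor tM\rfloor$ observations, $1+\chi^2$ between the laws at $\xi$ and $\xi'$ converges to $e^{t\|\xi-\xi'\|^2}$.

Step $1^0$ uses only the first property and step $2^0$ only the second, with slack in the constants. So the theorem holds with $k=M$ for all large $M$. $\square$

## E Proof of Theorem 3

We reduce from 3-SAT with three distinct variables in each clause. In the satisfiable case we use moment matching, as in [16]. We may take $\gamma$ rational, and we put $q=\lceil4/\gamma\rceil$. Constants in this proof may depend on $\gamma$. The number $p$ of Boolean variables is assumed large.

**$1^0$. A quadrature.** The vector of the first $q$ moments of the uniform law on $[-1,1]$ is interior to the convex hull of the curve $(a,\dots,a^q)$, $|a|\le1$. Indeed, no nonzero polynomial that is nonnegative on $[-1,1]$ has zero integral. The vector is therefore a convex combination of finitely many points of the curve with nonzero rational $a$.

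After symmetrization, we get a symmetric law $\mathcal Q$ on a finite set $\mathcal A\subset[-1,1]\setminus\{0\}$ of rationals, with the same first $q$ moments as the uniform law. Fix a rational $\theta$ with
$$0<\theta\le\frac{\min_{a\in\mathcal A}a^2}{6(q+1)}.$$

**$2^0$. The instance.** A *block* consists of $d=p(q+1)$ coordinates, $q+1$ for each Boolean variable. A pattern of signs on a block encodes an assignment: a variable is true when the product of its $q+1$ signs is $+1$. Take $M=d^{\lceil8/\gamma\rceil}$ blocks, and put
$$m=Md,\qquad\sigma=\lceil m^{1/4-\gamma/8}\rceil.$$
Note that $d\le m^{\gamma/8}$.

Consider variables $x_i$ and $\zeta_{ia}$, for $i\le m$ and $a\in\mathcal A$, subject to
$$\zeta_{ia}\ge0,\qquad\sum_a\zeta_{ia}=1,\qquad x_i=\sum_aa\zeta_{ia},\tag{16}$$
$$\sum_{i,a}a^2\zeta_{ia}\le m/3+\theta M.\tag{17}$$
For each block and each clause, let $I$ be the $3(q+1)$ coordinates involved. For each pattern $e\in\{\pm1\}^I$ which falsifies the clause, add the constraint
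$$\sum_{i\in I}\ \sum_{a:\ \mathrm{sign}(a)\ne e_i}\zeta_{ia}\ge1.\tag{18}$$
In dimension $n=m(1+|\mathcal A|)$, let
$$X_1=\{(x/\sigma,0):x\in[-1,1]^m\},\qquad X_2=\{(x/\sigma,\zeta/m):(16)\text{–}(18)\text{ hold}\}.$$
These sets are disjoint and have descriptions of polynomial length. The choice $\zeta_{ia}=\mathcal Q(a)$ shows that $X_2$ is nonempty.

Let $K=\lfloor n^{1/2-\gamma}\rfloor$. Let $\Pi$ be the probability that $T'$ announces color 1 within $K$ observations when $\mu\sim\pi_1$. Since $T'$ reads only polynomially many digits, simulation estimates $\Pi$ within $0.01$ in randomized polynomial time.

**$3^0$. Unsatisfiable formulas.** Take a point of $X_2$, and regard each $\zeta_i$ as a distribution on $\mathcal A$. Give coordinate $i$ a sign which carries $\zeta_i$-mass at least $\frac12$. In every block the resulting pattern falsifies a clause. By (18), some coordinate of the block has mass at least $1/(3(q+1))$ on the opposite sign. The variance of that $\zeta_i$ is at least
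$$\frac12\cdot\frac1{3(q+1)}\cdot4\min_aa^2\ge4\theta.$$
Subtracting these variances from (17) gives
$$\|x\|^2\le m/3-3\theta M\quad\text{on }X_2.$$

By Hoeffding's inequality, $\|x\|^2\ge m/3-\theta M$ on $X_1$, outside a set of $\pi_1$-measure at most
$$\exp\{-2\theta^2m/d^2\}\le\exp\{-n^{1-\gamma}\}.$$

The squared norm of the first $m$ coordinates of one observation has mean $m+\|x\|^2/\sigma^2$ and variance at most $6m$. Announce color 1 if it exceeds $m+(m/3-2\theta M)/\sigma^2$. On $X_2$, and on $X_1$ outside the exceptional set, Chebyshev's inequality bounds the probability of falling on the wrong side of this threshold by
$$\frac{6m\sigma^4}{\theta^2M^2}=O(m^{-\gamma/4})\le\epsilon/2.$$
If color 1 is not announced, continue with any $\epsilon/2$-reliable test.

This test $T$ is $\epsilon$-reliable and has $v_1(T,1)\le\exp\{-n^{1-\gamma}\}$. The assumption on $T'$ then gives $\Pi\ge\frac12(1-\epsilon)\ge\frac38$.

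**$4^0$. Satisfiable formulas.** Fix a satisfying assignment. Independently in each block, draw the signs of the $x_i$ uniformly among the patterns which encode it. Draw the magnitudes $|x_i|$ independently from the law of $|a|$, $a\sim\mathcal Q$. Put $\zeta_{ia}=1_{\{x_i=a\}}$.

Then (16) and (18) hold, and (17) holds with probability $1-o(1)$ by Hoeffding's inequality. Under this random parameter, reliability implies that $T'$ announces color 1 with probability at most $\epsilon+o(1)$.

We show that $K$ observations cannot distinguish this random parameter from $\mu\sim\pi_1$. Since $\|\zeta/m\|=m^{-1/2}$, replacing $\zeta$ by zero changes their law by at most $\sqrt{K/m}=o(1)$ in total variation. After this replacement, a sufficient statistic is $\sqrt t\,x+g$, with $g$ standard Gaussian and $t=K/\sigma^2$. We have
$$td=O(m^{-5\gamma/8})\le m^{-\gamma/2}.$$

Within one block, let $\rho_1$ be the law of $x$ just constructed, and let $\rho_0$ be uniform on $[-1,1]^d$. Any $q$ coordinates under $\rho_1$ are independent with law $\mathcal Q$. So $\rho_0$ and $\rho_1$ have the same mixed moments up to degree $q$.

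Let $F_i(y)=\int e^{\sqrt t\,x^Ty-t\|x\|^2/2}\rho_i(dx)$, $i=0,1$, be the densities of the statistic in this block relative to the standard Gaussian law. Jensen's inequality gives $F_0\ge e^{-td/2}$. The $\chi^2$-divergence between the two block laws is therefore at most
$$e^{td/2}\,\mathbf E(F_1(g)-F_0(g))^2=e^{td/2}\iint e^{tx^Tx'}(\rho_1-\rho_0)(dx)(\rho_1-\rho_0)(dx')\le4e^{td/2}\sum_{l>q}\frac{(td)^l}{l!}=O(m^{-2}).$$
The blocks are independent, so the total Kullback–Leibler divergence is $O(M/m^2)=o(1)$. Hence $\Pi\le\epsilon+o(1)\le\frac14+o(1)$.

Comparing the estimate of $\Pi$ with $5/16$ decides satisfiability. $\square$
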